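\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\numberwithin{equation}{section}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\df}{\mathrm{d}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
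\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\thispagestyle{empty}

\begin{center}
\textbf{\Large{Asymptotically optimal continuous relaxations\\[4pt] of the categorical distribution}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{30pt}

\begin{center}
{\bf Abstract\\}
\end{center}
We determine the best trade-off between the bias of a relaxed objective and the variance of its pathwise gradient, over all continuous relaxations of a categorical distribution.  The noise is arbitrary, and the sample may be any locally Lipschitz function of the logits.  Both errors are measured in the worst case over Lipschitz objectives, the number of categories is fixed, and the bias tends to zero locally uniformly.  In the sense of local averages, the square root of their product is then at least one third of the trace of the categorical Fisher information.  An explicit relaxation attains this bound, and the product for the Concrete (or Gumbel-softmax) distribution exceeds the optimum by the factor $\frac{3}{2} \log 2 < 1.04$.  Every sequence of relaxations that attains the bound everywhere converges in law to the Gumbel-max trick, which we characterize as the unique sampler with decision boundaries of least expected area.  We also show that the minimax mean squared error of an average of $N$ pathwise gradients has order $(N \log N)^{-2/3}$, against $N^{-2/3}$ for the Concrete distribution at the best constant temperature.

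\newpage


\section{Introduction}


A sample from a categorical distribution cannot usefully be differentiated with respect to its parameters.  A continuous relaxation replaces it by a random point of the simplex that moves continuously with the parameters when the noise is held fixed.  Differentiating an objective at this point gives a pathwise gradient estimator.  The standard relaxation is the Concrete, or Gumbel-softmax, distribution \cite{mamnte, jagupo}, in which the argmax of the Gumbel-max trick becomes a softmax at temperature $\tau$.

Lowering the temperature reduces the bias and raises the variance, at rates of order $\tau$ and $1/\tau$ \cite{shek21, shek23}.  Many other relaxations have been proposed, including piecewise linear maps \cite{anvama}, transformations of Gaussian noise \cite{polocu} and diffusion models \cite{gourevitch}.  These works analyse particular constructions.  He and Wu \cite{hewu} prove optimality within a class of surrogate estimators that are exact for polynomials of low degree.  To our knowledge, it has not been determined how far an arbitrary relaxation can improve on the Concrete distribution, or whether Gumbel noise is anything more than a convenient choice.  We answer both questions in the limit of small bias.

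Our starting point is Chow's geometric account \cite{chow}, in which the Concrete distribution is a location-scale family and its rounding probabilities are the volumes of the cells in a partition of the simplex.  We look at the walls between cells.  Once its noise is fixed, any method of sampling a categorical variable partitions the space of logits according to the outcome.  The expected volumes of the cells are prescribed, but the expected area of the walls depends on the method.  A relaxation must interpolate across these walls, and their area controls its cost.  We prove that the Gumbel-max trick minimizes the expected area in every region, and is the only sampler that does so.

The main result, Theorem \ref{main}, converts this into a statistical statement.  Fix the number of categories, with probabilities $p_i$.  Let $B$ be the largest bias in the value of a 1-Lipschitz objective, and let $V$ be the largest variance of its pathwise gradient with respect to the logits.  For any relaxations whose bias tends to zero locally uniformly,
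\be
\sqrt{B V} \geq \frac{1}{3} \bigg( 1 - \sum_i p_i^2 \bigg) - o(1)
\label{intro}
\ee
on average over each bounded open set of logits.  The constant is attained by Gumbel noise with a piecewise quadratic profile, and any sequence that attains it everywhere converges in law to the Gumbel-max trick.  For the Concrete distribution, the limit of $B V$ exceeds the optimum by less than $4\%$, whatever the number of categories and their probabilities.  These constants persist for several independent variables.  With the mean square Jacobian in place of $V$, a bound of the same form holds for structured variables, and it is sharp for perturbed maximization over subsets of a given size, spanning trees and rankings.

Two further results complete the picture.  First, if one constrains the bias of the gradient, uniformly in the logits, then the Concrete distribution at constant temperature can be improved by a logarithmic factor, and by no more.  Secondly, if smoothness is measured in the information metric of the categorical distribution, there is an inequality that needs no limit.  For at least three categories, the Concrete distributions are the only relaxations in the open simplex that attain it and round to the correct probabilities.  All of these results concern estimators that are true derivatives of a relaxed objective.  They do not constrain straight-through estimators, or estimators with a score-function term such as \cite{rebar}.

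The proof of \eqref{intro} adapts two classical ideas to random maps.  The passage from a diffuse interface to its area comes from the theory of phase transitions \cite{modica, baldo}.  The area bound uses the paired calibration by which Lawlor and Morgan \cite{lawmor} proved that the cone over the skeleton of a regular simplex is minimizing; see also \cite{mirvon}.  The Gumbel-max trick has other known characterizations and extremal properties.  Yellott \cite{yellott} characterized Gumbel noise among independent, identically distributed additive noises.  As a way of coupling distributions, the trick is Pareto optimal \cite{moujia} and attains a worst-case disagreement bound that is essentially optimal on large alphabets \cite{bavarian}, although other samplers can do better on given pairs of distributions \cite{lorberbom}.

In Section 2, we define bias and variance and compute them for two relaxations.  In Section 3, we prove the least-area property.  In Section 4, we deduce the sharp bound and its extensions.  In Section 5, we consider the bias of the gradient, and in Section 6 the information metric.


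\section{Continuous relaxations}


We first define the class of relaxations to be compared.  We then find the low-temperature behaviour of the Concrete distribution and of the relaxation that will prove to be optimal.

Fix $K \geq 2$, and let $S_K \subset \R^K$ be the probability simplex, with vertices $\vec e_1 , \ldots , \vec e_K$.  Logits matter only up to a multiple of $\vec 1 = (1, \ldots, 1)$, so we take them in $H = \{ \bt \in \R^K : \sum_i \theta_i = 0 \}$.  Functions on $H$ are extended to be constant in the direction $\vec 1$, and integrals over $H$ use Lebesgue measure.  We write $| \cdot |$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.  The gradient $\nabla$ and the Jacobian $D$ are with respect to $\bt$.

The categorical probabilities are $\vec p(\bt) = \softmax (\bt)$, i.e.\ $p_i = e^{\theta_i}/\sum_j e^{\theta_j}$.  Since $\nabla p_i = p_i (\vec e_i - \vec p)$, the trace of their Fisher information is
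\be
I(\bt) = \dv \vec p = 1 - |\vec p|^2 .
\ee
Let $W_1 , \ldots , W_K$ be independent standard Gumbel variables.  The Gumbel-max sampler is $\vec Z^*(\bt) = \vec e_i$, where $i$ maximizes $\theta_i + W_i$.  It satisfies $\E \vec Z^* = \vec p$.  Conversely, suppose that a random vector $\bxi$ satisfies
\be
\PP (\xi_j - \xi_K < \theta_K - \theta_j \textrm{ for all } j < K) = p_K (\bt)
\label{cdf}
\ee
for almost every $\bt$.  This specifies the joint distribution function of the differences $\xi_j - \xi_K$, which therefore have the same joint law as the $W_j - W_K$.


\subsection{Bias and variance}


A \emph{relaxation} is a random locally Lipschitz map $\vec X : H \rightarrow S_K$, jointly measurable in $\bt$ and the noise.  The probability space is arbitrary.  By the theorems of Rademacher and Fubini, for almost every $\bt$ the derivative $D \vec X (\bt)$ exists almost surely.

Distances in the simplex are measured by $\| \vec x \| = (\frac{1}{2} \sum_i |x_i|^q)^{1/q}$, for a fixed $1 \leq q < \infty$.  Thus $q = 1$ is total variation distance, and for every $q$ the edges have length 1.  Let $\cF$ be the set of $C^1$ functions $f$ with $|f(\vec x) - f(\vec y)| \leq \| \vec x - \vec y \|$ on $S_K$.  The \emph{bias} and \emph{variance} of $\vec X$ are
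\begin{align}
B(\bt) & = \sup_{f \in \cF} |\Delta_f (\bt)| , & V(\bt) & = \sup_{f \in \cF} \Var [ \nabla (f \circ \vec X) (\bt) ] ,
\end{align}
where
\be
\Delta_f (\bt) = \E f(\vec X (\bt)) - \sum_{i = 1}^K p_i (\bt) f(\vec e_i) .
\ee
Here $\Var \vec g = \E |\vec g - \E \vec g|^2$, taken to be infinite if $\E |\vec g|^2 = \infty$.  By extension and mollification, every 1-Lipschitz function on $S_K$ is a uniform limit of members of $\cF$.  Hence $B$ is the Wasserstein distance from the law of $\vec X(\bt)$ to the categorical distribution.  Since $D \vec X = 0$ almost everywhere on the set where $\vec X$ is a vertex, the product $B V$ has the form $0 \cdot \infty$ only on a null set.

Put $d_i (\vec x) = \| \vec x - \vec e_i \|$ and $d = \min_i d_i$.  The sets $\{ d_i < 1/2 \}$ are disjoint.  By a \emph{cutoff} we mean a non-zero continuous function $\psi : \R \rightarrow [0, 1]$ supported in $[\eta, 1/2 - \eta]$ for some $\eta > 0$.  It defines the objective
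\be
f_\psi (\vec x) = \int_0^{d(\vec x)} \psi (s) \, \df s .
\ee
This belongs to $\cF$, because $d_i$ is $C^1$ away from $\vec e_i$ if $q > 1$, and equals $1 - x_i$ on $S_K$ if $q = 1$.

\begin{lemma}
\label{test}
For every relaxation and every cutoff, and for almost every $\bt$,
\begin{align}
\E \, d(\vec X) & \leq B , & (1 - B/\eta) \, \E |\nabla (f_\psi \circ \vec X)|^2 & \leq V .
\end{align}
\end{lemma}

\begin{proof}
The function $d$ is 1-Lipschitz and vanishes at the vertices, which gives the first inequality.  For the second, we may assume that $V < \infty$.  The vector $\vec g = \nabla (f_\psi \circ \vec X)$ vanishes unless $d(\vec X) \geq \eta$, an event of probability at most $B/\eta$.  The Cauchy--Schwarz inequality gives $|\E \vec g|^2 \leq (B/\eta) \E |\vec g|^2$.
\end{proof}


\subsection{Low temperatures}


The \emph{Concrete relaxation} at temperature $\tau > 0$ is
\be
\vec X (\bt) = \softmax (\vec y/\tau) , \qquad \vec y = \bt + \vec W .
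\ee
For the second example, let $\rho$ be the distribution function of the triangular density $(1 - |t|)_+$, and define
\be
T_i (\vec y) = \frac{\rho (y_i - \max_{j \neq i} y_j)}{\sum_{k = 1}^K \rho (y_k - \max_{j \neq k} y_j)} .
\label{T}
\ee
The two largest coordinates together contribute exactly 1 to the denominator, so $\vec T$ is Lipschitz.  We call $\vec X (\bt) = \vec T (\vec y/\tau)$ the \emph{quadratic relaxation}.  Both examples round to $\vec Z^*$.  Writing $\| D \vec X \| = \sup_{|\vec h| = 1} \| D \vec X \, \vec h \|$, we have
\begin{align}
B & \leq \E \| \vec X - \vec Z^* \| , & V & \leq \E \| D \vec X \|^2 .
\label{upper}
\end{align}

\begin{proposition}
\label{examples}
As $\tau \rightarrow 0$, uniformly in $\bt$, the Concrete relaxation satisfies
\begin{align}
B/\tau & \rightarrow I \log 2 , & \tau V & \rightarrow I/6 ,
\end{align}
and the quadratic relaxation satisfies
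\begin{align}
B/\tau & \rightarrow I/6 , & \tau V & \rightarrow 2 I/3 .
\end{align}
The same limits hold with $B$ and $V$ replaced by their upper bounds in \eqref{upper}.
\end{proposition}

\begin{proof}
Let $M$ be the gap between the largest and second largest coordinates of $\vec y$.  Let $M'$ be the gap between the largest and third largest, with $M' = \infty$ if $K = 2$.  For $t \geq 0$,
\be
\PP (\vec Z^* = \vec e_i , \ M > t) = p_i (\bt - t \vec e_i) .
\label{margin}
\ee
So $M$ has density $\sum_i [p_i (1 - p_i)] (\bt - t \vec e_i)$, which is 1-Lipschitz in $t \geq 0$ and equals $I(\bt)$ at $t = 0$.  The event $M' \leq t$ requires two coordinates to lie within $t$ of a third.  Since the Gumbel density is bounded, its probability is $O(t^2)$, uniformly in $\bt$.

Let $r(t) = 1/(1 + e^t)$ in the Concrete case and $r(t) = \frac{1}{2} (1 - t)_+^2$ in the quadratic case.  If $y_i$ is the largest coordinate and $y_j$ the second largest, put
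\be
\vec X^\circ = \vec e_i + r(M/\tau) (\vec e_j - \vec e_i) .
\ee
Then $d(\vec X^\circ) = \| \vec X^\circ - \vec Z^* \| = r(M/\tau)$ and $|\nabla M|^2 = 2$.  Integrating against the density of $M$ gives
\begin{align}
\tau^{-1} \, \E \, d(\vec X^\circ) & \rightarrow I \int_0^\infty r \, \df t , \label{lim1} \\
\tau \, \E \| D \vec X^\circ \|^2 & \rightarrow 2 I \int_0^\infty (r')^2 \, \df t , \label{lim2} \\
\tau \, \E |\nabla (f_\psi \circ \vec X^\circ)|^2 & \rightarrow 2 I \int_0^\infty \psi(r)^2 (r')^2 \, \df t . \label{lim3}
\end{align}

Suppose that $\tau$ is small and $M' > 2 \tau \log (1/\tau)$.  In the quadratic case, $\vec X = \vec X^\circ$ near $\bt$.  In the Concrete case, $\vec X - \vec X^\circ = O(\tau^2)$, and both Jacobians are given by the formula $\tau^{-1} (\operatorname{diag} \vec x - \vec x \vec x^{\mathsf T})$, so they differ by $O(\tau)$.  The complementary event has probability $O(\tau^2 \log^2 \tau)$, and both Jacobians are always $O(1/\tau)$.  Therefore
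\begin{align}
\E \| \vec X - \vec X^\circ \| & = o(\tau) , & \E |D \vec X - D \vec X^\circ|^2 & = o(1/\tau) .
\end{align}
These estimates, together with uniform continuity of the derivative of $f_\psi$, show that \eqref{lim1}--\eqref{lim3} also hold for $\vec X$, and that $\E \| \vec X - \vec Z^* \| = \E \, d(\vec X) + o(\tau)$.

Now \eqref{upper} bounds $B$ and $V$ from above.  Lemma \ref{test} gives matching lower bounds as $\psi$ increases to 1 on $(0, 1/2)$.  Finally, the integrals of $r$ and $(r')^2$ are $\log 2$ and $1/12$ in the Concrete case, and $1/6$ and $1/3$ in the quadratic case.
\end{proof}


\section{Samplers of least area}


We now study the discrete objects that arise as limits of relaxations.  For later use with structured variables, in Sections 3.1 and 3.3 we allow $H$ to be any finite-dimensional Euclidean space.

We use the following standard facts about functions of bounded variation on a bounded open set $U$ (see Chapters 3 and 4 of \cite{amfupa}).  The total variation $|D \vec Z| (U)$ is lower semicontinuous in $L^1 (U)$, and equals $\int_U |D \vec Z|$ for locally Lipschitz maps.  The set of maps with given bounds on their supremum and total variation is compact in $L^1 (U)$.  If $\vec Z$ has bounded variation and takes finitely many values, then its distributional derivative is
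\be
D \vec Z = (\vec Z^+ - \vec Z^-) \otimes \bnu \, \df A .
\label{jump}
\ee
Here $\df A$ is Hausdorff measure of codimension one on the jump set, $\vec Z^\pm$ are the values on its two sides, and $\bnu$ is the unit normal pointing to the $+$ side.  We write $\Area (\vec Z ; U)$ for the total mass of $\df A$ in $U$, and set it to infinity if the variation is unbounded.


\subsection{Calibration}


\begin{proposition}
\label{calibration}
Let $\cZ \subset H$ be finite, let $U \subset H$ be bounded and open, and let $\bmu : H \rightarrow H$ be $C^1$.  If $\vec Z$ is a random measurable map from $U$ to $\cZ$ with $\E \vec Z = \bmu$ almost everywhere, then
\be
\E |D \vec Z| (U) \geq \int_U \dv \bmu .
\label{cal}
\ee
Suppose that $\vec Z$ is defined, with mean $\bmu$, on all of $H$.  Then equality holds for every ball centred at the origin if and only if, almost surely, there are $w_{\vec v} \in [- \infty, \infty)$ such that
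\be
\vec Z (\bt) = \argmax_{\vec v \in \cZ} \, (\bt \cdot \vec v + w_{\vec v})
\label{affine}
\ee
for almost every $\bt$.  In that case, equality holds for every bounded open $U$.
\end{proposition}

\begin{proof}
We may assume that the left side of \eqref{cal} is finite.  Taking the trace of \eqref{jump}, we obtain the inequality of measures
\be
\dv \vec Z = (\vec Z^+ - \vec Z^-) \cdot \bnu \, \df A \leq |\vec Z^+ - \vec Z^-| \, \df A = |D \vec Z| .
\label{trace}
\ee
The expected divergence depends only on the mean.  Indeed, for $\chi \in C_c^\infty (U)$,
\be
\E \int \chi \, \df (\dv \vec Z) = - \int \nabla \chi \cdot \E \vec Z = \int \chi \dv \bmu .
\ee
Let $\chi$ increase to the indicator function of $U$.  Dominated convergence gives $\E (\dv \vec Z) (U) = \int_U \dv \bmu$, and \eqref{cal} follows.

Suppose that equality holds for every ball centred at the origin.  Then, almost surely, \eqref{trace} is an equality on all of $H$, so $\vec Z^+ - \vec Z^-$ is a positive multiple of $\bnu$ almost everywhere on the jump set.  By \eqref{jump}, $D \vec Z$ is symmetric and positive semidefinite.  Each mollification of $\vec Z$ is therefore the gradient of a convex function that vanishes at the origin.  These functions are uniformly Lipschitz, and passing to a limit gives $\vec Z = \nabla \varphi$ almost everywhere, with $\varphi$ convex.  The function $\varphi$ is the supremum of its tangent planes at the dense set of points where $\nabla \varphi \in \cZ$.  Tangent planes with equal slopes coincide, so $\varphi (\bt) = \max_{\vec v} (\bt \cdot \vec v + w_{\vec v})$.  This proves \eqref{affine}.

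Conversely, if \eqref{affine} holds, then the wall between the cells of $\vec u$ and $\vec v$ lies in a hyperplane whose normal $\vec u - \vec v$ points towards the cell of $\vec u$.  Thus $|D \vec Z| (U)$ is bounded by a deterministic constant, and \eqref{trace} is an equality.
\end{proof}


\subsection{The Gumbel-max trick}


A \emph{categorical sampler} on an open set of logits is a random measurable map $\vec Z$ to $\{ \vec e_1 , \ldots , \vec e_K \}$ with $\E \vec Z = \vec p$ almost everywhere.  No assumption is made about how its values at different logits are related.  Each jump changes two coordinates by one, so \eqref{jump} gives
\begin{align}
|D \vec Z| (U) & = \sqrt{2} \Area (\vec Z ; U) , & \sum_{i = 1}^K |D Z_i| (U) & = 2 \Area (\vec Z ; U) .
\label{areas}
\end{align}

\begin{theorem}
\label{area}
Every categorical sampler on a bounded open set $U$ satisfies
\be
\E \Area (\vec Z ; U) \geq \frac{1}{\sqrt{2}} \int_U I .
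\ee
A categorical sampler on $H$ attains equality for every ball centred at the origin if and only if it has the same law in $L^1_{\mathrm{loc}} (H)$ as the Gumbel-max sampler $\vec Z^*$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{calibration} to $\vec Z - K^{-1} \vec 1$.  This gives the inequality, and equality for $\vec Z^*$.  It also shows that any sampler attaining equality on all the balls selects the index maximizing $\theta_i + w_i$, for some random $w_i \in [- \infty, \infty)$.

There are open sets on which $p_i$ is arbitrarily close to 1, so the cell of $\vec e_i$ has positive volume almost surely.  Hence all the $w_i$ are finite.  Their differences are measurable functions of $\vec Z$, because $w_j - w_K$ is the essential infimum of $\theta_K - \theta_j$ over the cell of $\vec e_K$.  The condition $\E Z_K = p_K$ is now \eqref{cdf}, so these differences have the same joint law as those of $\vec W$.
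\end{proof}

Other samplers can be much worse.  Consider inverse transform sampling, which compares one uniform variable with the sums $p_1 + \ldots + p_k$.  By the coarea formula, its expected area has density $\sum_{k < K} |\nabla (p_1 + \ldots + p_k)|$.  At $\bt = 0$, this equals $K^{-3/2} \sum_k \sqrt{k (K - k)}$, which grows like $\pi \sqrt{K}/8$.  The density for the Gumbel-max sampler is always less than $1/\sqrt{2}$.


\subsection{Compactness}


\begin{lemma}
\label{compact}
Let $U \subset H$ be bounded and open, let $\cZ \subset \R^k$ be finite, and let $\vec Y_n : H \rightarrow \R^k$ be uniformly bounded random locally Lipschitz maps.  Suppose that $\E \dist (\vec Y_n , \cZ) \rightarrow 0$ and $\E \vec Y_n \rightarrow \bmu$ uniformly on $U$, and that $\E \int_U |D \vec Y_n|$ is bounded.  Then the laws of the $\vec Y_n$ are tight in $L^1 (U)$.  If a subsequence converges in law to $\vec Z$, then $\vec Z$ takes values in $\cZ$ and has mean $\bmu$, and along this subsequence
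\begin{align}
\E |D \vec Z| (U) & \leq \liminf \E \int_U |D \vec Y_n| , \\
\E \sum_i |D Z_i| (U) & \leq \liminf \E \int_U \sum_i |\nabla Y_{n, i}| .
\end{align}
\end{lemma}

\begin{proof}
Tightness follows from Markov's inequality and the compactness property stated above.  The functionals $\int_U \dist (\vec Y , \cZ)$ and $\int_U \chi \vec Y$, for bounded $\chi$, are continuous on $L^1 (U)$ and bounded on the maps considered.  Their expectations therefore converge, which identifies the range and mean of $\vec Z$.  The inequalities are the portmanteau theorem for non-negative lower semicontinuous functionals.
\end{proof}


\section{The sharp bias--variance bound}


We now bound the cost of a relaxation by the area of its discrete limit.  We begin with one categorical variable, and then consider products and structured variables.


\subsection{One categorical variable}


\begin{theorem}
\label{main}
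Fix $K \geq 2$.  Let $\vec X_n$ be relaxations with biases $B_n$ and variances $V_n$, and suppose that $B_n \rightarrow 0$ locally uniformly on $H$.
\begin{enumerate}
\item[(i)] For every bounded open set $U \subset H$,
\be
\liminf_{n \rightarrow \infty} \int_U \sqrt{B_n V_n} \geq \frac{1}{3} \int_U I .
\label{sharp}
\ee
\item[(ii)] The constant is optimal.  As $\tau \rightarrow 0$, uniformly in $\bt$, the product $B V$ tends to $I^2/9$ for the quadratic relaxation, and to $(\frac{3}{2} \log 2) \, I^2/9$ for the Concrete relaxation.
\item[(iii)] If $\int_U \sqrt{B_n V_n} \rightarrow \frac{1}{3} \int_U I$ for every ball $U$ centred at the origin, then $\vec X_n$ converges in law in $L^1_{\mathrm{loc}} (H)$ to the Gumbel-max sampler.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from Proposition \ref{examples}.  For the other parts, fix a cutoff $\psi$, and define $\Psi : S_K \rightarrow [0, 1]^K$ by
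\begin{align}
\Psi_i (\vec x) & = \frac{1}{\sigma} \int_{d_i (\vec x)}^\infty \psi (s) \sqrt{s} \, \df s , & \sigma & = \int_0^\infty \psi (s) \sqrt{s} \, \df s .
\end{align}
The supremum of $\sigma$ over cutoffs is
\be
\int_0^{1/2} \sqrt{s} \, \df s = \frac{1}{3 \sqrt{2}} .
\label{sigma}
\ee
The map $\Psi$ is Lipschitz and fixes each vertex, so $|\Psi (\vec x) - \vec x|$ is at most a constant multiple of $d(\vec x)$.  Put $\vec Y_n = \Psi (\vec X_n)$.  Lemma \ref{test} and the definition of the bias give
\be
\E |\vec Y_n - \vec X_n| + \E \dist (\vec Y_n , \{ \vec e_1 , \ldots , \vec e_K \}) + |\E \vec Y_n - \vec p| = O(B_n) .
\label{close}
\ee

At any point of the simplex, at most one of the numbers $\psi (d_i)$ is non-zero, and for that index $d_i = d$.  The chain rule therefore gives
\be
\sigma \sum_{i = 1}^K |\nabla Y_{n, i}| = \sqrt{d(\vec X_n)} \, |\nabla (f_\psi \circ \vec X_n)| .
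\ee
By the Cauchy--Schwarz inequality and Lemma \ref{test}, almost everywhere on the set where $B_n < \eta$,
\be
\sigma \, \E \sum_{i = 1}^K |\nabla Y_{n, i}| \leq \frac{\sqrt{B_n V_n}}{\sqrt{1 - B_n/\eta}} .
\label{key}
\ee

To prove (i), pass to a subsequence along which the lower limit in \eqref{sharp} is attained.  We may assume that it is finite.  By \eqref{close} and \eqref{key}, Lemma \ref{compact} applies, and a further subsequence of $\vec Y_n$ converges in law to a categorical sampler $\vec Z$ on $U$.  Using \eqref{areas} and Theorem \ref{area}, we find
\be
\lim \int_U \sqrt{B_n V_n} \geq 2 \sigma \, \E \Area (\vec Z ; U) \geq \sqrt{2} \, \sigma \int_U I .
\label{chain}
\ee
Taking the supremum \eqref{sigma} over cutoffs proves (i).

Under the hypothesis of (iii), Lemma \ref{compact} applies on each ball centred at the origin.  So the laws of $\vec Y_n$ are tight in $L^1_{\mathrm{loc}} (H)$, and by \eqref{close} so are those of $\vec X_n$.  Let $\vec Z$ be a subsequential limit in law of $\vec X_n$.  By \eqref{close}, it is also the limit of $\vec Y_n$ along that subsequence, for every cutoff.  It is thus a categorical sampler on $H$, and \eqref{chain} holds for this one $\vec Z$ and all cutoffs.  Consequently
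\be
\frac{1}{3} \int_U I \geq \frac{\sqrt{2}}{3} \, \E \Area (\vec Z ; U)
\ee
for each ball.  Theorem \ref{area} shows that $\vec Z$ has the law of $\vec Z^*$.  All subsequential limits agree, which proves (iii).
\end{proof}

One could also bound the left side of \eqref{key} from below by moving the expectation inside the norm.  This avoids the geometry of the cells, but at $\bt = 0$ it loses a factor of $2 (K - 1)/K$ in $B V$.  It gives the sharp constant only for two categories.


\subsection{Several variables}


Now take $L$ independent categorical variables, with logits $(\bt^1 , \ldots , \bt^L) \in H^L$.  A relaxation is any random locally Lipschitz map from $H^L$ to $S_K^L$.  Its components may share noise and may depend on each other's logits.  Define $B$ and $V$ as before, using objectives that are 1-Lipschitz for the norm $\sum_l \| \vec x^l \|$.

\begin{corollary}
For fixed $K$ and $L$, parts (i) and (ii) of Theorem \ref{main} hold with $I$ replaced by $\sum_l I(\bt^l)$.  In (ii), the variables are relaxed independently at a common temperature.
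\end{corollary}

\begin{proof}
Let $B^l$ and $V^l$ be the bias and variance of $\bt^l \mapsto \vec X^l$, with the other logits held fixed.  If $f_1 , \ldots , f_L \in \cF$, then every sum $\sum_l \pm f_l (\vec x^l)$ is an admissible objective.  Choosing the signs gives $B \geq \sum_l B^l$.  Averaging over the signs removes the covariances, and gives $V \geq \sum_l V^l$.  Hence $\sqrt{B V} \geq \sum_l \sqrt{B^l V^l}$.  Apply \eqref{sharp} to the slices of $U$ and use Fatou's lemma to obtain (i).

For independent relaxations, $B \leq \sum_l \E \| \vec X^l - \vec Z^{* l} \|$ and $V \leq \sum_l \E \| D \vec X^l \|^2$.  By Proposition \ref{examples}, these match the lower bounds on $B$ and $V$ to leading order, which gives (ii).
\end{proof}


\subsection{Structured variables}


Let $H$ be any finite-dimensional Euclidean space, and let $\cZ \subset H$ be a finite set with minimum distance $\ell > 0$ between distinct points.  Consider a measurable family of distributions $P_{\bt}$ on $\cZ$, indexed by $\bt \in H$, whose mean $\bmu (\bt)$ is $C^1$.  For a natural exponential family, $\dv \bmu$ is the trace of the Fisher information.

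In this subsection, a relaxation takes values in the convex hull of $\cZ$, and $B$ is its Euclidean Wasserstein distance from $P_{\bt}$.  In place of the worst-case variance we use
\be
J(\bt) = \E |D \vec X (\bt)|^2 .
\ee
This is the second moment of the pathwise gradient of a linear objective with independent standard normal coefficients.

\begin{theorem}
\label{structured}
If $B_n \rightarrow 0$ locally uniformly, then for every bounded open $U \subset H$,
\be
\liminf_{n \rightarrow \infty} \int_U \sqrt{B_n J_n} \geq \frac{\sqrt{2 \ell}}{3} \int_U \dv \bmu .
\label{structuredbound}
\ee
Suppose, in addition, that $\cZ$ is the vertex set of a polytope whose edges all have length $\ell$, and that $P_{\bt}$ is the law of $\vec Z (\bt) = \argmax_{\vec v \in \cZ} (\bt + \bxi) \cdot \vec v$, where $\bxi$ has a density.  Then there is a sequence of relaxations, with $B_n \rightarrow 0$ uniformly, that attains equality for every ball.
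\end{theorem}

\begin{proof}
Let $d$ now be the Euclidean distance to $\cZ$.  If $|\vec x - \vec v| < \ell/2$ for some $\vec v \in \cZ$, put
\be
\Psi (\vec x) = \vec v + \sqrt{2 |\vec x - \vec v|/\ell} \, (\vec x - \vec v) ,
\ee
and otherwise put $\Psi (\vec x) = \vec x$.  This map is continuous and fixes $\cZ$.  Its local Lipschitz constant at $\vec x$ is at most $3 \sqrt{d(\vec x)/(2 \ell)}$.  Since $\E \, d(\vec X_n) \leq B_n$, the maps $\vec Y_n = \Psi (\vec X_n)$ satisfy the analogue of \eqref{close}, and
\be
\E |D \vec Y_n| \leq \frac{3}{\sqrt{2 \ell}} \sqrt{B_n J_n} .
\ee
Passing to subsequences as before, Lemma \ref{compact} and Proposition \ref{calibration} give \eqref{structuredbound}.

For the second statement, let $y_{\vec v} = (\bt + \bxi) \cdot \vec v$.  Using \eqref{T} with coordinates indexed by $\cZ$, define
\be
\vec X (\bt) = \sum_{\vec v \in \cZ} T_{\vec v} (\vec y/\tau) \, \vec v .
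\ee
This equals $\vec Z (\bt)$ unless the two largest scores are within $\tau$.  Each variable $\bxi \cdot (\vec u - \vec v)$, for $\vec u \neq \vec v$, has a uniformly continuous distribution function.  So $B \rightarrow 0$ uniformly as $\tau \rightarrow 0$.

Fix $\bxi$, a ball $U$, and a slightly larger concentric ball $U'$.  Put $c = 2 + \operatorname{diam} (\cZ)/\ell$.  No three vertices are collinear, so the part of $U$ where three scores are within $c \tau$ of the maximum has volume $O(\tau^2)$, uniformly in $\bxi$.  On this part, $D \vec X = O(1/\tau)$.

Consider a remaining point at which the two largest scores are distinct and within $\tau$.  The corresponding vertices are adjacent, because every non-optimal vertex of a polytope has a better neighbour.  The point is at some distance $s \leq \tau/\ell$ from the hyperplane on which these two scores agree.  By the choice of $c$, its projection onto that hyperplane lies on the wall between their cells, and it lies in $U'$ if $\tau$ is small.  With $r(t) = \frac{1}{2} (1 - t)_+^2$, we have $|\vec X - \vec Z| = \ell \, r(\ell s/\tau)$ and $|D \vec X| = \ell^2 |r'(\ell s/\tau)|/\tau$.  Integrating over both sides of each wall gives
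\begin{align}
\int_U |\vec X - \vec Z| & \leq \frac{\tau}{3} \Area (\vec Z ; U') + O(\tau^2) , \\
\int_U |D \vec X|^2 & \leq \frac{2 \ell^3}{3 \tau} \Area (\vec Z ; U') + O(1) .
\end{align}
Every jump of $\vec Z$ has length $\ell$, so Proposition \ref{calibration} gives $\E \Area (\vec Z ; U') = \ell^{-1} \int_{U'} \dv \bmu$.  Take expectations and use $\int_U \sqrt{B J} \leq (\int_U B \int_U J)^{1/2}$.  Letting $\tau \rightarrow 0$, and then shrinking $U'$ to $U$, gives the reverse of \eqref{structuredbound}.
\end{proof}

The condition on the edges holds, with $\ell = \sqrt{2}$, for the permutohedron and for matroid base polytopes, whose edges are translates of vectors $\vec e_i - \vec e_j$ \cite{gegomase}.  With Gumbel noise, the bound is therefore sharp for Plackett--Luce rankings represented by their rank vectors, and for the top-$k$ subset and spanning tree models used in stochastic softmax tricks \cite{paulus}.


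\section{Bias of the gradient}


We return to one categorical variable.  An error in the objective that is nearly constant in $\bt$ has little effect on its gradient, so constraining the bias of the gradient is a different problem.  Define
\begin{align}
\bar V & = \esssup_{\bt \in H} V(\bt) , & G & = \esssup_{\bt \in H} \, \sup_{f \in \cF} \bigg| \E \nabla (f \circ \vec X) - \sum_{i = 1}^K f(\vec e_i) \nabla p_i \bigg| ,
\end{align}
where we consider only relaxations with $\bar V < \infty$.  If $G$ is also finite, then linear objectives show that $\E |D \vec X|^2$ is essentially bounded.  By Fubini's theorem, the continuous function $\E f(\vec X)$ then has weak gradient $\E \nabla (f \circ \vec X)$.  Hence $\Delta_f$ is $G$-Lipschitz for every 1-Lipschitz $f$, and so is $B$.

In this section, $\asymp$ denotes equality up to positive factors that depend only on $K$ and $q$.

\begin{theorem}
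\label{gradient}
Fix $K \geq 2$.  For all sufficiently small $\varepsilon > 0$, the infimum over all relaxations satisfies
\be
\inf \{ \bar V : G \leq \varepsilon \} \asymp \frac{1}{\varepsilon \log (1/\varepsilon)} .
\ee
\end{theorem}

\begin{proof}
For the lower bound, suppose that $G \leq \varepsilon$, and put $f_i = (1/2 - d_i)_+$.  Since $f_i \geq 0$, we have $\Delta_{f_i} \geq - p_i/2$ everywhere.  Compare $\bt$ with $\bt - t \vec e_i$, where $t = \log (1/\varepsilon)$.  At the second point, the $i$th probability is at most $\varepsilon p_i (\bt)/(1 - p_i (\bt))$, so
\be
\Delta_{f_i} (\bt) \geq - \varepsilon \log (1/\varepsilon) - \frac{\varepsilon p_i (\bt)}{1 - p_i (\bt)} .
\ee
On the other hand, since $d \leq 1$,
\be
\sum_{i = 1}^K \Delta_{f_i} = - \E \min (d(\vec X), 1/2) \leq - \tfrac{1}{2} \E \, d(\vec X) .
\ee
It follows that $\E \, d(\vec X)$ and all the $|\Delta_{f_i}|$ are $O(\varepsilon \log (1/\varepsilon))$, uniformly on bounded sets.  Now take $f \in \cF$, normalized by $f(\vec e_1) = 0$.  The function $f - 2 \sum_i f(\vec e_i) f_i$ vanishes at the vertices and is $(2 K + 1)$-Lipschitz, so its modulus is at most $(2 K + 1) d$.  Therefore $B = O(\varepsilon \log (1/\varepsilon))$, uniformly on bounded sets.  If the lower bound failed, there would be a sequence of relaxations for which both $B$ and $B \bar V$ tended to zero locally uniformly.  This contradicts Theorem \ref{main}.

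For the upper bound, let $\delta = \varepsilon/(\sqrt{2} K)$ and $m_i = \delta \log (1 + p_i/\delta)$.  Concavity of the logarithm and the bound $|\nabla p_i| \leq \sqrt{2} p_i$ give
\begin{align}
p_i \, \delta \log (1 + 1/\delta) & \leq m_i \leq p_i , & |\nabla m_i| & \leq \sqrt{2} \min (\delta, p_i) .
\label{mass}
\end{align}
Let $\vec c = K^{-1} \vec 1$.  On the cell where $\vec Z^* = \vec e_i$, with the gap $M$ as in \eqref{margin}, define
\begin{align}
s & = p_i (\bt) - p_i (\bt - M \vec e_i) , & \vec X & = \vec c + \min (1, s/m_i) (\vec e_i - \vec c) .
\end{align}
This equals $\vec c$ on every wall, so it is locally Lipschitz on $H$.

By \eqref{margin}, conditionally on $\vec Z^* = \vec e_i$, the variable $s$ is uniform on $(0, p_i)$.  So the event $\{ \vec Z^* = \vec e_i , \ s < m_i \}$ has probability $m_i$.  Since $|\nabla s| \leq 3 \sqrt{2} p_i$, on this event we have $|\nabla (s/m_i)| \leq 4 \sqrt{2} p_i/m_i$.  Outside these events, $D \vec X = 0$ almost surely.  Thus
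\be
V \leq \E \| D \vec X \|^2 \leq 32 \sum_{i = 1}^K \frac{p_i^2}{m_i} \leq \frac{32}{\delta \log (1 + 1/\delta)} .
\ee
If $\bar f_i$ is the average of $f$ along the segment from $\vec c$ to $\vec e_i$, then
\be
\Delta_f = \sum_{i = 1}^K m_i [\bar f_i - f(\vec e_i)] .
\ee
The brackets are independent of $\bt$ and have modulus at most 1.  By \eqref{mass}, $G \leq \sqrt{2} K \delta = \varepsilon$.
\end{proof}

The construction keeps the probability placed away from the vertices almost constant as $\bt$ varies.  A uniform density along an edge is also the device behind the piecewise linear estimator of \cite{anvama}.

Let $R_N (\vec X)$ be the mean squared error of the average of $N$ independent copies of $\nabla (f \circ \vec X)$, as an estimator of $\sum_i f(\vec e_i) \nabla p_i$, after taking the supremum over $f \in \cF$ and the essential supremum over $\bt$.

\begin{corollary}
Fix $K \geq 2$.  For large $N$, the infimum of $R_N$ over all relaxations satisfies
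\be
\inf_{\vec X} R_N (\vec X) \asymp (N \log N)^{-2/3} .
\ee
The infimum over Concrete relaxations, with $\tau$ independent of $\bt$, has order $N^{-2/3}$.
\end{corollary}

\begin{proof}
We have $\max (G^2, \bar V/N) \leq R_N \leq G^2 + \bar V/N$.  The first statement follows from Theorem \ref{gradient} with $\varepsilon = (N \log N)^{-1/3}$.

For the Concrete relaxation at small $\tau$, Proposition \ref{examples} gives $\bar V \asymp 1/\tau$.  It also shows that $B/\tau$ has a non-constant limit, so $G$ is at least a constant multiple of $\tau$.  For the opposite bound, write $\Delta_f (\bt) = \int h(\vec y) \gamma (\vec y - \bt) \, \df \vec y$, where $\gamma$ is the density of $\vec W$ and $h = f(\vec X) - f(\vec Z^*)$.  Then
\be
|h(\vec y)| \leq \sum_{i < j} e^{- |y_i - y_j|/\tau} .
\ee
Each partial derivative of $\gamma$ is a product of bounded integrable functions of one variable.  Differentiating under the integral therefore gives $G = O(\tau)$.  Thus $R_N \asymp \tau^2 + 1/(N \tau)$ for $\tau$ below some $\tau_0$.  For $\tau \geq \tau_0$, the variance $\bar V$ is bounded, so Theorem \ref{gradient} bounds $G$ away from zero.  Minimizing over $\tau$ gives the result.
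\end{proof}


\section{The information metric}


The information metric of the categorical distribution is the spherical metric $\sum_i \df x_i^2/x_i$, which Chow \cite{chow} contrasts with the hyperbolic information metric of the Concrete family.  We finish by showing that the spherical metric singles out the Concrete distribution at every temperature, if it is used to measure the motion of the sample.  For a relaxation $\vec X$, define
\begin{align}
\cE (\bt) & = \E \sum_{i = 1}^K \frac{|\nabla X_i|^2}{X_i} , & Q(\bt) & = \E (1 - |\vec X|^2) .
\end{align}
Terms with $X_i = 0$, for which $\nabla X_i = 0$, are omitted.  The quantity $Q$ is the bias for the objective $1 - |\vec x|^2$, which vanishes exactly at the vertices.

\begin{theorem}
\label{exact}
Let $\vec X$ be a relaxation with $\cE$ locally integrable, and let $\bmu = \E \vec X$.  Then, almost everywhere,
\be
Q \, \cE \geq (\dv \bmu)^2 .
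\label{cr}
\ee
Suppose that $K \geq 3$ and that all coordinates of $\vec X$ are positive.  Then equality holds almost everywhere if and only if $\vec X (\bt) = \softmax (\lambda \bt + \bxi)$ almost surely, for a constant $\lambda \in \R$ and a random vector $\bxi$.
\end{theorem}

\begin{proof}
Since $\E |D \vec X|^2 \leq \cE$, we may exchange weak derivatives and expectation.  Using $\sum_i \nabla X_i = 0$, we obtain
\be
\dv \bmu = \E \sum_{i = 1}^K (\vec e_i - \vec X) \cdot \nabla X_i .
\ee
Also $\sum_i X_i |\vec e_i - \vec X|^2 = 1 - |\vec X|^2$, so \eqref{cr} is the Cauchy--Schwarz inequality.

If the coordinates are positive, then $Q > 0$, and equality at $\bt$ means that almost surely
\be
\nabla X_i = \lambda (\bt) X_i (\vec e_i - \vec X)
\label{firstorder}
\ee
for all $i$, with the deterministic factor $\lambda = (\dv \bmu)/Q$.  If this holds for almost every $\bt$, then by Fubini's theorem almost every sample path satisfies
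\be
\nabla \log (X_i/X_j) = \lambda (\bt) (\vec e_i - \vec e_j)
\label{logratio}
\ee
almost everywhere.  In particular, $\lambda$ is locally essentially bounded.  Because the right side is a gradient, the distributional derivative of $\lambda$ vanishes in every direction of $H$ orthogonal to $\vec e_i - \vec e_j$.  The directions obtained from the pairs $(1, 2)$ and $(1, 3)$ together span $H$, so $\lambda$ is constant.  Integrating \eqref{logratio} gives the stated form.  Conversely, that form satisfies \eqref{firstorder}.
\end{proof}

The inequality is proved in the same way as the Cram\'{e}r--Rao bound.  First-order equations related to \eqref{firstorder} describe networks of domain walls in field theory \cite{etkanisa}.

\begin{corollary}
Let $K \geq 3$, and let $\vec X$ be a relaxation with positive coordinates and locally integrable $\cE$ that attains equality in \eqref{cr} almost everywhere.
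\begin{enumerate}
\item[(i)] It has the rounding property $\PP (X_i > X_j \textrm{ for all } j \neq i) = p_i$, for all $i$ and $\bt$, if and only if it has the law of a Concrete relaxation.
\item[(ii)] It has mean $\vec p$ if and only if it has the law of
\be
X_i = \frac{p_i^{1/\tau} \zeta_i}{\sum_{j = 1}^K p_j^{1/\tau} \zeta_j}
\label{stable}
\ee
for some $0 < \tau \leq 1$, where the $\zeta_i$ are independent positive stable variables with $\E e^{- u \zeta_i} = \exp (- u^\tau)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\vec X = \softmax (\lambda \bt + \bxi)$.  Either property forces $\lambda > 0$, because $p_i$ increases strictly with $\theta_i$.  Put $\tau = 1/\lambda$.  The rounding property implies that $\tau \bxi$ satisfies \eqref{cdf}, and Concrete relaxations have this property.  This proves (i).

For (ii), take $\vec W$ independent of $\bxi$.  By the Gumbel-max trick, $\E X_i$ is the probability that $i$ maximizes $\theta_i + \tau (\xi_i + W_i)$.  So $\E \vec X = \vec p$ if and only if the coordinate differences of $\tau (\bxi + \vec W)$ have the same joint law as those of $\vec W$.  The characteristic function of the latter is a product of gamma functions and has no zeros.  Hence, for each $\tau$, the differences of $\bxi$ have at most one possible law.  The characteristic function $\pi t/\sinh (\pi t)$ of $W_1 - W_2$ decreases strictly in $|t|$, which excludes $\tau > 1$.  For $\tau \leq 1$, the choice $\xi_i = \log \zeta_i$ works, since
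\be
\PP [\tau (\log \zeta_i + W_i) \leq x] = \E \exp (- \zeta_i e^{- x/\tau}) = \exp (- e^{- x}) .
\ee
\end{proof}

The law \eqref{stable} is Kingman's normalized stable distribution \cite{kingman}, and the last identity is familiar from nested logit models \cite{cardell}.  Taking the trace of \eqref{firstorder} shows that this relaxation has $Q = \tau I$, and hence $\cE = I/\tau$.  Among relaxations with mean $\vec p$ and locally integrable $\cE$, the bound $Q \, \cE \geq I^2$ is therefore attained exactly, at every temperature $0 < \tau \leq 1$.


\begin{thebibliography}{99}

\bibitem{mamnte}
C.J. Maddison, A. Mnih and Y.W. Teh, ``The Concrete distribution: a continuous relaxation of discrete random variables,'' ICLR (2017), arXiv:1611.00712.

\bibitem{jagupo}
E. Jang, S. Gu and B. Poole, ``Categorical reparameterization with Gumbel-softmax,'' ICLR (2017), arXiv:1611.01144.

\bibitem{shek21}
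A. Shekhovtsov, ``Bias-variance tradeoffs in single-sample binary gradient estimators,'' German Conference on Pattern Recognition (2021).

\bibitem{shek23}
A. Shekhovtsov, ``Cold analysis of Rao-Blackwellized straight-through Gumbel-softmax gradient estimator,'' ICML (2023).

\bibitem{anvama}
E. Andriyash, A. Vahdat and B. Macready, ``Improved gradient-based optimization over discrete distributions,'' arXiv:1810.00116.

\bibitem{polocu}
A. Potapczynski, G. Loaiza-Ganem and J.P. Cunningham, ``Invertible Gaussian reparameterization: revisiting the Gumbel-softmax,'' NeurIPS (2020).

\bibitem{gourevitch}
S. Gourevitch, A. Durmus, E. Moulines, J. Olsson and Y. Janati, ``Categorical reparameterization with denoising diffusion models,'' arXiv:2601.00781.

\bibitem{hewu}
D. He and L. Wu, ``Extending pathwise gradients to discrete random variables via finite-order relaxation,'' arXiv:2610.07786.

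\bibitem{chow}
D.D.K. Chow, ``Properties of the Concrete distribution,'' arXiv:2211.01306.

\bibitem{rebar}
G. Tucker, A. Mnih, C.J. Maddison, D. Lawson and J. Sohl-Dickstein, ``REBAR: low-variance, unbiased gradient estimates for discrete latent variable models,'' NeurIPS (2017), arXiv:1703.07370.

\bibitem{modica}
L. Modica, ``The gradient theory of phase transitions and the minimal interface criterion,'' Arch.\ Rational Mech.\ Anal.\ \textbf{98}, 123 (1987).

\bibitem{baldo}
S. Baldo, ``Minimal interface criterion for phase transitions in mixtures of Cahn--Hilliard fluids,'' Ann.\ Inst.\ H. Poincar\'{e} Anal.\ Non Lin\'{e}aire \textbf{7}, 67 (1990).

\bibitem{lawmor}
G. Lawlor and F. Morgan, ``Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms,'' Pacific J. Math.\ \textbf{166}, 55 (1994).

\bibitem{mirvon}
M. Mirzakhani and J. Vondr\'{a}k, ``Sperner's colorings and optimal partitioning of the simplex,'' in \emph{A Journey Through Discrete Mathematics}, Springer (2017).

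\bibitem{yellott}
J.I. Yellott, ``The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution,'' J. Math.\ Psych.\ \textbf{15}, 109 (1977).

\bibitem{moujia}
R. Moulton and Y. Jiang, ``Maximally consistent sampling and the Jaccard index of probability distributions,'' ICDM (2018).

\bibitem{bavarian}
M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R.L. Rivest and M. Sudan, ``Optimality of correlated sampling strategies,'' Theory of Computing \textbf{16} (2020).

\bibitem{lorberbom}
G. Lorberbom, D.D. Johnson, C.J. Maddison, D. Tarlow and T. Hazan, ``Learning generalized Gumbel-max causal mechanisms,'' NeurIPS (2021).

\bibitem{amfupa}
L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press (2000).

\bibitem{gegomase}
I.M. Gelfand, R.M. Goresky, R.D. MacPherson and V.V. Serganova, ``Combinatorial geometries, convex polyhedra, and Schubert cells,'' Adv.\ Math.\ \textbf{63}, 301 (1987).

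\bibitem{paulus}
M.B. Paulus, D. Choi, D. Tarlow, A. Krause and C.J. Maddison, ``Gradient estimation with stochastic softmax tricks,'' NeurIPS (2020).

\bibitem{etkanisa}
M. Eto, M. Kawaguchi, M. Nitta and R. Sasaki, ``Exhausting all exact solutions of BPS domain wall networks in arbitrary dimensions,'' Phys.\ Rev.\ D \textbf{101}, 105020 (2020).

\bibitem{kingman}
J.F.C. Kingman, ``Random discrete distributions,'' J. Roy.\ Statist.\ Soc.\ B \textbf{37}, 1 (1975).

\bibitem{cardell}
N.S. Cardell, ``Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity,'' Econometric Theory \textbf{13}, 185 (1997).

\end{thebibliography}

\end{document}
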